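# Nonparametric simulation extrapolation and outcome balance in logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric simulation extrapolation corrects for measurement error by adding $\lambda=0,1,2,\dots$ resampled errors to a covariate, refitting the model, and extrapolating the estimates to $\lambda=-1$. Its theory takes the form of the extrapolant as known. We ask whether the values at the integers determine the value at $-1$ at all. For the slope of a logistic regression with an unspecified covariate distribution, and for errors including the normal and the Laplace, they do so if and only if the outcome has prevalence one half. At any other prevalence, a single sequence of limiting slopes is compatible with a whole half-line of true slopes. The failure comes from the integer grid, since with normal errors any interval of $\lambda$ values determines the slope. For all but countably many prevalences, moment conditions on the covariate restore identification.

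## 1 Introduction

Simulation extrapolation, or SIMEX, adds noise to a mismeasured covariate and follows the resulting trend in an estimator back to the error-free case (Cook and Stefanski, 1994). The parametric version, P-SIMEX, can multiply the error variance by $1+\lambda$ for any real $\lambda\ge0$. The same is true of the version for Laplace errors due to Koul and Song (2014). Spicker, Wallace and Yi (2021) remove the need for an error model by resampling observed errors. Their procedure, NP-SIMEX, can only add a whole number of errors, so $\lambda$ must be an integer.

The consistency theorems for both versions assume that the limiting curve belongs to a known parametric family all the way down to $\lambda=-1$ (Carroll et al., 1996; Spicker et al., 2021). It is natural to hope that a longer grid and a more flexible extrapolant could replace this assumption. For that to be possible, the curve on the grid must determine its value at $-1$.

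The closest earlier results concern continuous grids or linear functionals. Stefanski and Cook (1995) connect P-SIMEX with analytic continuation. Song, Ayub and Shi (2021) derive the exact curve for nonparametric regression with normal errors, and note that for a normal covariate it determines the regression function. Kaiser (2025) recovers distribution functions from integer convolution powers of a symmetrized error. We know of no answer on the integer grid for logistic regression, the main application of NP-SIMEX.

We give one here. It depends on the prevalence of the outcome, a quantity which does not appear in the existing consistency conditions.

## 2 Background

### 2.1 Notation and Assumptions

Let $H(x)=1/(1+e^{-x})$ and $A(x)=\log(1+e^x)$. A *model* consists of a nondegenerate covariate $X$ with finite variance and a binary outcome $Y$ with
$$P(Y=1\mid X)=H(\alpha+\beta X).$$
Its *prevalence* is $p=P(Y=1)$. We write $\ell=\log\{p/(1-p)\}$ and $q=\operatorname{cov}(X,Y)$. Slopes are unaffected by centring, so we take $EX=0$.

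The error $U$ is independent of $(X,Y)$, with mean zero, variance $\sigma^2\in(0,\infty)$ and characteristic function $\varphi$. Its distribution is fixed and known, as it would be with unlimited validation data. We use two conditions.

- **(C1)** $U$ is symmetric and infinitely divisible, and $E|U|^{2+\kappa}<\infty$ for some $\kappa\in(0,1]$.
- **(C2)** On some interval $[0,s_*)$, $\varphi$ agrees with a function holomorphic near $0$.

Condition (C2) holds whenever $U$ has a moment generating function near zero, whether or not it is symmetric. Both conditions hold for normal, Laplace and logistic errors, and for $t$ errors with $3,5,7,\dots$ degrees of freedom. The $t$ distributions are infinitely divisible by Grosswald (1976).

### 2.2 The Limiting Curve

Let $S_k$ be a sum of $k$ independent copies of $U$, and put $W_k=X+S_k$. The population logistic regression of $Y$ on $W_k$ minimizes the risk $EA(a+bW_k)-pa-qb$. Its coefficients $(a_k,b_k)$ are the unique solution of
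$$EH(a+bW_k)=p,\qquad E\{W_kH(a+bW_k)\}=q. \tag{1}$$
The *curve* of the model is $\mathcal G(\lambda)=b_{\lambda+1}$. NP-SIMEX estimates $\mathcal G(0),\mathcal G(1),\dots$, and its target is $\mathcal G(-1)=\beta$.

Under (C1) we can write $\varphi=e^{-\psi}$ with $\psi\geq0$, and define $S_k$ for real $k\ge0$ through the characteristic function $e^{-k\psi}$. For normal errors this gives the P-SIMEX curve. By Lemma 1, $\mathcal G$ is then analytic on $(-1,\infty)$ and continuous at $-1$. Its restriction to any interval therefore determines $\beta$, at every prevalence.

## 3 Identification from the Integer Grid

### 3.1 Illustration

We begin with an informal calculation, on which the proofs do not rely. Suppose that $U$ is normal and $X\mid Y\sim\mathcal N(\Delta(Y-p),v)$ with $\Delta>0$. Then $b_k=\Delta/(v+k\sigma^2)$, which is the familiar nonlinear extrapolant. For large $k$ the fitted linear predictor is close to $\ell+W_k/(ck)$, where $c=\sigma^2/\Delta$.

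Now disturb the density of $X$ by a wave of frequency $s>0$. The Fourier transform of $H'$ decays like $e^{-\pi|s|}$. Apart from slowly varying factors, the effect on (1) is therefore proportional to
$$Z(s)^k,\qquad Z(s)=\varphi(s)\,e^{-c(\pi-i\ell)s}.$$

If $p=1/2$, then $\ell=0$ and $Z(s)$ stays on a real segment, where a measure is determined by its moments. If $p\ne1/2$, then $Z(s)$ spirals, and half a turn together with its mirror image forms a loop around the origin. The integral $\oint v^{k-1}dv$ around this loop vanishes for $k=1,2,\dots$, but not for $k=0$. This suggests a disturbance which is invisible on the grid and changes the target.

### 3.2 Main Results

**Theorem 1.** *Assume (C1), and let $\Lambda$ be a set of positive integers with $\sum_{\lambda\in\Lambda}1/\lambda=\infty$. Two models with prevalence $1/2$ whose curves agree on $\Lambda$ have the same slope. If the curve of such a model agrees on $\Lambda$ with a rational function, then that function equals $\beta$ at $-1$.*

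**Theorem 2.** *Assume (C2), let $p\neq1/2$, and fix an integer $d\ge2$. The following hold among models with prevalence $p$ whose covariates have positive smooth densities and $d$ finite moments.*

1. *For every $\beta_*>0$ there is a family of models, containing one with slope $\beta$ for each $\beta\ge\beta_*$, whose curves agree at every $\lambda=0,1,2,\dots$.*
2. *For every $\varrho<1$ there are two models with different slopes, both having reliability ratio $\operatorname{var}(X)/\operatorname{var}(X+U)>\varrho$, whose curves agree at every $\lambda=0,1,2,\dots$.*

**Corollary.** *Under (C1) and (C2), the NP-SIMEX curve determines the slope among models with prevalence $p$ if and only if $p=1/2$.*

Every model in Theorem 2 is correctly specified, and the curves agree exactly. Thus no function of the limiting slopes, the prevalence and the error distribution returns $\beta$ in all models. This is so even for normal errors, where the law of $(Y,X+U)$ identifies $\beta$. The information is lost in passing from the data to the curve.

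The first simulation of Spicker et al. (2021) falls under Theorem 1. There $X$ is normal with mean $1$ and $P(Y=1\mid X)=H(1-X)$, so the prevalence is exactly $1/2$, and the averaged $t$ errors satisfy (C1).

### 3.3 Extension to Light-Tailed Covariates

The covariates constructed for Theorem 2 have polynomial tails. The next result shows that, apart from exceptional prevalences, heavy tails are needed. It requires neither (C1) nor (C2).

**Theorem 3.** *Suppose that $H^{(n)}(\ell)\ne0$ for all $n\ge1$. This excludes countably many prevalences, of which only $1/2$ is rational. Consider two models with prevalence $p$, nonzero slopes, and covariates with all moments finite. If their curves agree at infinitely many integers, then the centred covariates have the same moments. If these moments determine the distribution, then the slopes are equal.*

## 4 Discussion

For a balanced outcome and errors satisfying (C1), a rational extrapolant which is exact on the integers is automatically exact at $-1$. For an unbalanced outcome, the step from the integers to $-1$ requires a further assumption, such as the moment condition of Theorem 3.

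These results concern population curves, and give no rates of estimation. Theorem 2 also says nothing about the usual size of the bias. Its first construction has low reliability. Its second has weak association, and the two slopes may be close.

Two questions remain open. We follow the usual practice of extrapolating the slope by itself, and do not know whether the intercept and slope curves together determine $\beta$ at every prevalence. We have also not settled the balanced case for errors outside (C1).

## References

Balser, W. (2000). *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer.

Carroll, R. J., Küchenhoff, H., Lombard, F. and Stefanski, L. A. (1996). Asymptotics for the SIMEX estimator in nonlinear measurement error models. *J. Amer. Statist. Assoc.* 91, 242–250.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Amer. Statist. Assoc.* 89, 1314–1328.

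Grosswald, E. (1976). The Student $t$-distribution of any degree of freedom is infinitely divisible. *Z. Wahrsch. Verw. Gebiete* 36, 103–109.

Kaiser, H. (2025). Deconvolution of arbitrary distribution functions and densities. arXiv:2510.04742.

Koul, H. L. and Song, W. (2014). Simulation extrapolation estimation in parametric models with Laplace measurement error. *Electron. J. Stat.* 8, 1973–1995.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd ed. McGraw-Hill.

Song, W., Ayub, K. and Shi, J. (2021). Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

Spicker, D., Wallace, M. P. and Yi, G. Y. (2021). Nonparametric simulation extrapolation for measurement error models. arXiv:2111.02863.

Stefanski, L. A. and Cook, J. R. (1995). Simulation-extrapolation: the measurement error jackknife. *J. Amer. Statist. Assoc.* 90, 1247–1256.

## Appendix: Proof of Theorems

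We establish six lemmas and then prove the theorems. The last step for Theorem 1 follows the classical proof of the Müntz–Szász theorem. For Theorem 2 we perturb a heavy-tailed density, as in Stieltjes's examples for the moment problem, and use standard Gevrey expansions (see Balser, 2000).

We start from the identity
$$H(x)=\frac12+\int_0^\infty\frac{\sin tx}{\sinh\pi t}\,dt. \tag{2}$$
Integrating in $x$ shows that, for $\tau>0$ and $W$ with mean zero, finite variance and characteristic function $\varphi_W$,
$$EA(a+W/\tau)-A(a)=\Re\int_0^\infty\frac{e^{ia\tau s}\{1-\varphi_W(s)\}}{s\sinh\pi\tau s}\,ds. \tag{3}$$

### Analytic properties of the curve

**Lemma 1.** *(i) The solution of (1) exists and is unique, and $b_k$ has the sign of $q$. (ii) As $k\to\infty$ through the integers, $a_k\to\ell$ and $kb_k\to q/\{\sigma^2H'(\ell)\}$. (iii) Under (C1), $b_k$ is analytic in $k>0$ and continuous at $0$.*

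*Proof.* (i) The risk has a positive definite Hessian. It is also coercive, being at least $E\{H(-|\alpha+\beta X|)\,|a+bW_k|\}$. The sign follows from $q=\operatorname{cov}\{W_k,H(a_k+b_kW_k)\}$.

(ii) Put $b=v/k$. Since $W_k^2/k$ is uniformly integrable and $W_k/k\to0$ in probability, the left sides of (1) converge locally uniformly to $H(a)$ and $v\sigma^2H'(a)$. The limiting system has a nonsingular solution. Brouwer's theorem gives solutions of (1) converging to it, and (i) identifies them.

(iii) We may take $q>0$. With $\varphi_W=\varphi_Xe^{-k\psi}$, the integral in (3) converges uniformly on a complex neighbourhood of any real point $(a,\tau,k)$ with $\tau,k>0$. The analytic implicit function theorem now applies. As $k\to0$, the convex risks converge locally uniformly to the strictly convex risk at $k=0$, so their minimizers converge. ∎

**Lemma 2.** *Assume (C1) and $p=1/2$, and let $\gamma=\kappa/6$. For some $k_0$, the function $k\mapsto b_k$ has a bounded holomorphic extension to*
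$$D=\{k\in\mathbb C:\ \Re k>|k|^{1-\gamma},\ |k|>k_0\}.$$

*Proof.* The case $q=0$ is trivial, and by reflection we may take $q>0$. Write $(a,b)=(m/\tau,1/\tau)$. By (2), equations (1) become $I_1=0$ and $I_2=q\tau$, where
$$I_i=\tau^2\int_0^\infty\frac{f_i(s)}{\sinh\pi\tau s}\,ds,\qquad f_1(s)=e^{-k\psi(s)}E\sin s(m+X),$$
$$f_2(s)=e^{-k\psi(s)}\big[E\{X\sin s(m+X)\}+k\psi'(s)E\cos s(m+X)\big].$$

Kolmogorov's representation of infinitely divisible laws gives $|\psi''|\le\sigma^2$. Together with the moment condition, this gives $|\psi'(s)-\sigma^2s|\le Cs^{1+\kappa}$ for all $s\ge0$. For $k\in D$ we also have $|e^{-k\psi}|\le1$ and $|e^{-k\psi}-1|\le C|k|s^2$. Hence, for complex $|m|<1$,
$$|f_1-sm|\le Ce^s(s^2+|k|s^3),\qquad |f_2-k\sigma^2s|\le Ce^s(s+|k|s^{1+\kappa}+|k|^2s^3).$$

Let $c=\sigma^2/(4q)$, and consider the polydisc $|m|<1$, $|\tau-ck|<c\,\Re k/2$. On it $|\tau|\le2c|k|$ and $|\sinh\pi\tau s|\ge\sinh(\pi cs\,\Re k/2)$. For large $k_0$, a term $e^ss^n$ in the bounds above therefore contributes at most $C|k|^2(\Re k)^{-n-1}$ to $I_i$. Since $\tau^2\int_0^\infty s/\sinh(\pi\tau s)\,ds=1/4$, we obtain
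$$|I_1-m/4|\le C|k|^{4\gamma-1}=o(1),\qquad |I_2-k\sigma^2/4|\le C|k|^{1-2\gamma}=o(\Re k).$$

Thus $(m,\tau)\mapsto(m-4I_1,I_2/q)$ sends the polydisc into a concentric one whose radii are smaller by a factor $o(1)$. By Cauchy's estimates it contracts the closed polydisc of half the radii, uniformly in $k\in D$, when $k_0$ is large.

The iterates started at $(0,ck)$ are holomorphic in $k$, and so is their limit $(m(k),\tau(k))$. For real $k$ this limit is real and solves (1). Finally $|\tau(k)|\ge c|k|/2$, so $1/\tau(k)$ is the required extension. ∎

### The construction for unbalanced outcomes

Assume (C2) and $p\ne1/2$. By rescaling, and replacing $(X,U,Y)$ by $(-X,-U,1-Y)$ if necessary, we may take $\sigma=1$ and $\ell>0$. Now let $\psi$ denote the holomorphic extension of $-\log\varphi$ from small positive arguments, so that $\psi(s)=s^2/2+O(s^3)$.

For an integer $j$, to be fixed in Lemma 6, put
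$$\omega=\pi-i\ell,\quad h=\pi/\ell,\quad s_0=2jh-1,\quad s_3=(2j+1)h+3,$$
$$L=\pi(2j+1)h+2,\quad \rho=2|\omega|(h+4),\quad R=4\max(L,\rho).$$
We take $j$ large enough that $s_0\ge1$ and $L\le6s_0$.

Let $\epsilon,\eta>0$, with $\delta=\epsilon+\eta$ sufficiently small in terms of $p,d,j$ and $U$. Constants $C$ may depend on these four objects but on nothing else. Constants $C_0$ depend only on $p$ and $d$.

We multiply both covariate and error by $\epsilon$, and seek models whose rescaled covariance is $\epsilon^2H'(\ell)$. Write $\hat\mu(s)=\int e^{isy}\mu(dy)$, and define
$$\mathcal R_k(a,z)=\frac{k}{\epsilon^2}\,\Re\int_0^\infty\frac{e^{iaks/z}\{1-\hat\mu(s)\varphi(\epsilon s)^k\}}{s\sinh(\pi ks/z)}\,ds.$$
If the rescaled covariate has law $\mu$, then (3) shows that equations (1), at rescaled slope $z/k$, read
$$H(a)-p+\frac{\epsilon^2}{k}\,\partial_a\mathcal R_k=0,\qquad \partial_z\mathcal R_k-H'(\ell)=0. \tag{4}$$

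Let $T$ be the density proportional to $(1+y^2)^{-d}$. For $s\ge0$, $\hat T(s)$ is a polynomial times $e^{-s}$, and we use this expression for complex $s$. Our reference law is given by
$$\hat\mu_0=1-\eta\epsilon^2(1-\hat T),$$
and $\mathcal R_k^0$ denotes the corresponding function $\mathcal R_k$.

Let $\mathcal A_R$ consist of the complex sequences $y$ for which there are numbers $c_n$, and a least constant $\|y\|_R$, such that
$$\Big|y_k-\sum_{n<N}c_nk^{-n}\Big|\le\|y\|_R\frac{N!}{(Rk)^N}\qquad(k\ge1,\ N\ge0). \tag{5}$$

**Lemma 3.** *We have $|c_n|\le\|y\|_R\,n!R^{-n}$. The space $\mathcal A_R$ is complete, $\|yy'\|_R\le3\|y\|_R\|y'\|_R$, and the sequences with $c_0=0$ form a closed ideal $\mathcal A_R^0$. If $y\in\mathcal A^0_{2R}$, then $\|(ky_k)\|_R\le\|y\|_{2R}/(2R)$.*

*Proof.* For the coefficient bound, multiply (5) by $k^N$ and let $k\to\infty$. Completeness and closedness follow by passing to limits in (5).

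If $r_N$ and $r_N'$ denote the remainders of $y$ and $y'$, then the remainder of their product is $\sum_{n<N}c_nk^{-n}r'_{N-n}+r_Ny_k'$. The product bound follows from $\sum_{n=0}^Nn!(N-n)!\le3N!$. The last claim follows from $N+1\le2^N$. ∎

**Lemma 4.** *The functions $\mathcal R^0_k$ are holomorphic and uniformly bounded on a fixed polydisc about $(\ell,1)$. For $\mu=\mu_0$, equations (4) have real solutions $(a_k^0,z_k)$, $k\geq1$, with the following property. Define*
$$w_k=\frac{k(\pi-ia_k^0)}{z_k},\qquad \xi_k=\frac{\epsilon^2k^{-1}\partial_a\partial_z\mathcal R_k^0}{H'(a_k^0)+\epsilon^2k^{-1}\partial_a^2\mathcal R_k^0},\qquad \omega_k=\frac{\pi-ia_k^0}{z_k^2}-\frac{i\xi_k}{z_k},$$
*with derivatives taken at $(a_k^0,z_k)$. Then $a_k^0-\ell$, $z_k-1$, $\xi_k$, $\omega_k-\omega$ and $w_k-\omega k$ all have norm at most $C\delta$ in $\mathcal A_R$.*

*Proof.* Put $\Theta_k(t)=k\epsilon^{-2}\{1-\hat\mu_0(t/k)\varphi(\epsilon t/k)^k\}-t^2/2$. The derivative of (2) gives
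$$\Delta_k(a,z):=\mathcal R_k^0(a,z)-\frac{z^2}{2}H'(a)=\frac12\int_0^\infty\frac{e^{iat/z}\Theta_k(t)+e^{-iat/z}\overline{\Theta_k(t)}}{t\sinh(\pi t/z)}\,dt.$$
On a small complex polydisc about $(\ell,1)$, both kernels are bounded by $Ct^{-2}e^{-2t}$.

For real $u\geq 0$ we have $|1-\varphi(u)-u^2/2|\le Cu^3$ and $|1-\varphi^k-k(1-\varphi)|\le k^2|1-\varphi|^2$. It follows that $|\Theta_k(t)|\le C\delta(t^2+t^4)$. Hence $|\Delta_k|\le C\delta$, which proves the first assertion.

For $s=t/k\le2R$ we can write $\Theta_k(t)=\Theta(t,s)$, where
$$\Theta(t,s)=t^2\,\frac{\psi(\epsilon s)}{\epsilon^2s^2}\,\frac{1-e^{-u}}{u}-\frac{t^2}{2}+\eta t\,\frac{1-\hat T(s)}{s}\,e^{-u},\qquad u=\frac{t\psi(\epsilon s)}{s}.$$
This function is holomorphic for $|s|\le4R$ and vanishes at $s=0$. On that disc $|u|\le C\epsilon^2t$. So both $|\Theta(t,s)|$ and $|\Theta_k(t)|$ are at most $B(t)=C\delta te^t$, and the Taylor coefficients in $s$ satisfy $|\Theta^{[n]}(t)|\le B(t)(4R)^{-n}$. For $N\ge1$ and all $t>0$ it follows that
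$$\Big|\Theta_k(t)-\sum_{1\le n<N}\Theta^{[n]}(t)(t/k)^n\Big|\le3B(t)\Big(\frac{t}{2Rk}\Big)^N.$$
Indeed, when $t/k\le2R$ we sum the tail of the series, and otherwise we bound each term on the left separately.

Integrating against the kernels shows that $\Delta(a,z)\in\mathcal A^0_{2R}$, with norm at most $C\delta$ uniformly on the polydisc. Cauchy's inequalities, applied to each remainder in (5), bound its Taylor coefficients in $(a,z)$ in the same norm. By Lemma 3 we may therefore substitute small elements of $\mathcal A^0_{2R}$ for $a-\ell$ and $z-1$ in $\Delta$ and its derivatives. The resulting maps have size and Lipschitz constant at most $C\delta$.

The map $\Xi(a,z)=(H(a)-p,\ zH'(a)-H'(\ell))$ has a holomorphic inverse near $\Xi(\ell,1)=0$. Equations (4) can be written as
$$(a,z)=\Xi^{-1}\big(-\epsilon^2k^{-1}\partial_a\mathcal R^0_k,\ -\partial_z\Delta_k\big).$$
For small $\delta$ this is a contraction on a ball of radius $C\delta$, among real sequences with $a-\ell,\ z-1\in\mathcal A^0_{2R}$. The remaining bounds follow from Lemma 3, whose last assertion handles $w_k-\omega k$. ∎

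Let $\mathcal S$ be the space of real sequences with $\|x\|=\sup_{k\ge1}e^{Lk}|x_k|<\infty$. The next lemma is where $\ell\ne0$ is used.

**Lemma 5.** *There is a linear map $x\mapsto\nu_x$ from $\mathcal S$ to real functions such that $\hat\nu_x$ is supported in $s_0\le|s|\le s_3$, $\sup|\hat\nu_x|\le C_0\|x\|$, $\|\hat\nu_x\|_{C^{2d}}\le C\|x\|$, and*
$$\Big|\Re\Big\{\omega_k\int_0^\infty\hat\nu_x(s)\varphi(\epsilon s)^ke^{-sw_k}\,ds\Big\}-x_k\Big|\le C\delta\|x\|e^{-Lk}\qquad(k\ge1). \tag{6}$$

*Proof.* Let $\zeta(s)=\omega s+\psi(\epsilon s)$ and $Z=e^{-\zeta}$. On $[s_0,s_3]$ we have $\Re\zeta\ge\pi s$, and $\zeta(s)\to\omega s$ with all derivatives as $\epsilon\to0$. So there are $s_1$ near $2jh$ and $s_2$ near $(2j+1)h$ between which $\arg Z$ increases from $2\pi j$ to $2\pi j+\pi$. The arc $Z([s_1,s_2])$ and its mirror image form a closed curve $\Gamma$. It winds once around $0$ and lies in $7\le e^L|v|\le2e^{2+\pi h}$.

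Let $\mathcal C$ be the space of complex $C^{2d}$ functions on $[s_1,s_3]$ whose derivatives of orders $0,\dots,2d$ vanish at $s_1$. Give it the norm $\max_{i\le2d}\sup|(d/d\zeta)^ig|$, and put
$$I_k(g)=\int_{s_1}^{s_3}ge^{-k\zeta}\,d\zeta,\qquad Jg(s)=\int_{s_1}^sg\,d\zeta.$$
The operator $J$ commutes with the derivatives in this norm, and the path $\zeta$ has length at most $\rho$. Hence $\|J^n\|\le\rho^n/n!$.

*Step 1: interpolation on the loop.* Put
$$F(v)=\sum_{k\geq1}x_kv^{-k},\qquad Q(v)=\big[\{1-v/Z(s_1)\}\{1-v/Z(s_2)\}\big]^{2d+1},\qquad G=Q\,[F/Q]_-.$$
Here $[\,\cdot\,]_-$ retains the negative powers in the Laurent expansion on $|v|=2e^{-L}$. Then $G$ is holomorphic for $|v|>e^{-L}$, and $G-F$ extends holomorphically to $|v|<7e^{-L}$. Therefore
$$\frac1{2\pi i}\oint_\Gamma G(v)v^{k-1}dv=x_k\qquad(k\ge1).$$

Define $g_x=(i/\pi)\,G\circ Z$ on $[s_1,s_2]$, and $g_x=0$ on $[s_2,s_3]$. The zeros of $Q$ ensure that $g_x\in\mathcal C$. Since $G$ has real Laurent coefficients, the last display says that $\Re I_k(g_x)=x_k$.

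On $|v|=2e^{-L}$ we have $|F|\le\|x\|$ and $|Q|\ge2^{-4d-2}$. Cauchy's estimates in the variable $e^Lv$, together with $d/d\zeta=-v\,d/dv$, give $\|g_x\|\le C_0\|x\|$.

*Step 2: multiplication by a sequence.* For $y\in\mathcal A_R$ with coefficients $c_n$, let $V_y=\sum_nc_nJ^n$. Since $R\ge4\rho$, we have $\|V_y\|\le2\|y\|_R$. We claim that
$$|y_kI_k(g)-I_k(V_yg)|\le C\|y\|_R\|g\|e^{-Lk}. \tag{7}$$

Normalize so that $\|y\|_R=\|g\|=1$, and truncate both expansions at $N=\lfloor Rk/2\rfloor$. The two truncation errors are at most $C2^{-N}\le Ce^{-Lk}$. For the retained terms, integration by parts gives
$$k^{-n}I_k(g)-I_k(J^ng)=e^{-k\zeta(s_3)}\sum_{i=1}^nk^{-(n-i+1)}J^ig(s_3).$$
Using $n!\le2^ni!(n-i)!$ and $\Re\zeta(s_3)\ge L$, their total contribution is at most
$$\frac{e^{-Lk}}{k}\sum_{i\ge1}\Big(\frac{2\rho}{R}\Big)^i\sum_{l<N}l!\Big(\frac{2}{Rk}\Big)^l\le\frac{N}{k}e^{-Lk}\le Ce^{-Lk}.$$
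This proves (7).

*Step 3: passing from $\omega k$ to $w_k$.* Write
$$e_k(s)=\frac{\omega_k}{\omega}e^{-s(w_k-\omega k)}-1=\sum_{l\ge0}s^ly_k^{(l)}.$$
By Lemmas 3 and 4, $\|y^{(0)}\|_R\le C\delta$ and $\|y^{(l)}\|_R\le(C\delta)^l/l!$ for $l\ge1$. Multiplication by $s$ is bounded on $\mathcal C$. So the operator $Vg=\sum_lV_{y^{(l)}}(s^lg)$ has norm at most $C\delta$, and (7) gives
$$|I_k(e_kg)-I_k(Vg)|\le C\delta\|g\|e^{-Lk}.$$

Let $\chi_1$ be smooth, equal to $1$ for $s\le s_3-1$, and equal to $0$ near $s_3$. Solve $g+\chi_1Vg=g_x$ by a Neumann series. Then $\|g\|\le2\|g_x\|$, and $g$ vanishes near $s_3$. Since $\Re\zeta\ge L$ wherever $\chi_1\ne1$,
$$\big|I_k\{(1+e_k)g\}-I_k(g_x)\big|\le C\delta\|x\|e^{-Lk}.$$
Set $\hat\nu_x=g\zeta'/\omega$ on $[s_1,s_3]$, set it to zero elsewhere on $[0,\infty)$, and let $\hat\nu_x(-s)=\overline{\hat\nu_x(s)}$. The expression in braces in (6) is then $I_k\{(1+e_k)g\}$. ∎

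We now replace the atom of $\mu_0$ by a narrow normal component, and cancel its effect on the curve. Fix an even, smooth, compactly supported $\chi$ equal to $1$ on $[-s_3,s_3]$. For $0\le r\le1$ and $x\in\mathcal S$, define $\mu$ by
$$\hat\mu=\hat\mu_0+\epsilon^2\{(1-\chi)n_r+\hat\nu_x\},\qquad n_r(s)=\frac{1-\eta\epsilon^2}{\epsilon^{2}}\big(e^{-r^2\epsilon^2s^2/2}-1\big). \tag{8}$$

**Lemma 6.** *The integer $j$ can be chosen so that the following holds for some $r_1>0$ and all small $\delta$. For $r\le r_1$ and $\theta\in\mathcal S$ with $\|\theta\|\le r_1$, there is a continuous choice $x=x(r,\theta)$ with $\|x\|\le C(r^2+\|\theta\|)$. For this choice and every $k\ge1$, the first equation of (4) has a solution $a$ at $z=z_k$, and there*
$$\partial_z\mathcal R_k-H'(\ell)=-2k^2\theta_k.$$

*Proof.* Consider any perturbation $\hat\mu=\hat\mu_0+\epsilon^2\hat\nu$ with $\hat\nu$ supported in $|s|\ge s_0$, and put $|\nu|=\sup|\hat\nu(s)|/s^2$. Then $\mathcal R_k=\mathcal R_k^0+\mathcal P_k$, where
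$$\mathcal P_k(a,z)=-k\,\Re\int_{s_0}^\infty\frac{\hat\nu(s)\varphi(\epsilon s)^ke^{iaks/z}}{s\sinh(\pi ks/z)}\,ds.$$
We may assume that $|a_k^0-\ell|$, $|z_k-1|$ and $|\xi_k|$ are below $0.01$. At $z=z_k$ and real $a$, the derivatives of $\mathcal P_k$ up to order three are then at most $C|\nu|e^{-3s_0k}$.

Fix $z=z_k$. The derivative in $a$ of the first equation of (4) is $H'(a)+O(\epsilon^2)$. For small $|\nu|$, the implicit function theorem solves this equation near $a_k^0$, uniformly in $k$. Let $\mathcal E_k(\nu)$ be the left side of the second equation at that solution, divided by $-2k^2$.

Implicit differentiation shows that the second derivative of $\mathcal E_k$ in $\nu$ is at most $Ce^{-6s_0k}\le Ce^{-Lk}$. Consequently $\mathcal E=\mathcal L+\mathcal N$, where
$$\mathcal L_k(\nu)=-\frac{(\partial_z-\xi_k\partial_a)\mathcal P_k(a_k^0,z_k)}{2k^2},$$
$\mathcal N(0)=0$, and $\|\mathcal N(\nu)-\mathcal N(\nu')\|\le C(|\nu|+|\nu'|)\,|\nu-\nu'|$ in $\mathcal S$.

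Replacing $1/\sinh u$ by $2e^{-u}$ in $\mathcal P_k$ turns $\mathcal L_k(\nu_x)$ into the real part in (6). The difference $1/\sinh u-2e^{-u}$ and its derivative are $O(e^{-3u})$ for $u\ge1$. Since $s_3-s_0=h+4$, the replacement changes $\mathcal L_k(\nu_x)$ by at most $C_0\|x\|e^{-9s_0k}$. Hence
$$\|\mathcal L(\nu_x)-x\|\le(C_0e^{-3s_0}+C\delta)\|x\|.$$
Choose $j$ so that $C_0e^{-3s_0}\le1/4$, and then $\delta$ so that $C\delta\le1/4$.

The other part of the perturbation in (8), $(1-\chi)n_r$, is Lipschitz in $r^2$ for the norm $|\cdot|$, uniformly in $\epsilon$. It is supported in $|s|\ge s_3$, and $\pi s_3/z_k\ge L+1$ for small $\delta$. Its image under $\mathcal L$ therefore lies in $\mathcal S$, is Lipschitz in $r^2$, and vanishes at $r=0$.

It follows that $x\mapsto x-\mathcal E+\theta$ is a uniform contraction on a small ball of $\mathcal S$, which moves $0$ by at most $C(r^2+\|\theta\|)$. Its fixed point has the stated properties. ∎

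### Proofs of Theorems 1, 2 and 3

**Proof of Theorem 1.** Let $F(k)$ be the difference between the two slopes at level $k$. By Lemma 2 it is bounded and holomorphic on $D$.

The map $g(w)=w+w^{1-\gamma/2}$ sends some half-plane $\Re w>w_0$ into $D$, because there $\Re g(w)\ge\sin(\pi\gamma/4)|w|^{1-\gamma/2}$ and $|g(w)|\le2|w|$. For each large $\lambda\in\Lambda$, the point $\lambda+1$ has a real preimage smaller than $\lambda+1$. So $F\circ g$ vanishes at real points which tend to infinity and whose reciprocals have a divergent sum. A bounded holomorphic function on a half-plane with such zeros is identically zero (Rudin, 1987, Theorem 15.23, transferred from the disc).

Thus $F(k)=0$ for all large real $k$, and Lemma 1(iii) gives $F(0)=0$.

For the second claim, the rational function tends to zero at infinity by Lemma 1(ii). It is therefore bounded on $D$ when $k_0$ is large, and the same argument applies. ∎

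**Proof of Theorem 2.** Take $x=x(r,\theta)$ in (8), with $r>0$. Then
$$\mu=(1-\eta\epsilon^2)\,\mathcal N(0,r^2\epsilon^2)+\epsilon^2(\eta T+f),\qquad \hat f=\hat\nu_x-\chi n_r.$$
The function $\hat f$ has fixed compact support and $C^{2d}$ norm at most $C(r^2+\|\theta\|)$, and $\hat f(0)=\hat f'(0)=0$. So $f$ is smooth, has zero integral and zero mean, and satisfies $|f|\le C(r^2+\|\theta\|)T$.

Fix $\eta$ small enough for the lemmas, and so that $2\eta\int|y|T(y)\,dy<H'(\ell)$. Then fix $r_0>0$, independently of $\epsilon$, so that $|f|\le\eta T/2$ whenever $r\le r_0$ and $\|\theta\|\le r_0^2$. In this range $\mu$ is a centred probability law with a positive smooth density and $d$ finite moments.

Return to the original scale by letting $\epsilon X_{r,\theta}$ have law $\mu$. Consider equations (1) for the covariate $X_{r,\theta}$, with right sides $p$ and $q_*=\epsilon H'(\ell)$. For a given slope the first equation has only one solution, by monotonicity. Lemma 6 therefore shows that, for $k\ge1$,
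$$\text{(1) has a solution with slope }\epsilon z_k/k\quad\Longleftrightarrow\quad\theta_k=0. \tag{9}$$

*Part 1.* Take $\theta=0$. Let $c(r,\beta)$ be the covariance in the model with covariate $X_{r,0}$, slope $\beta$, and intercept chosen to give prevalence $p$. It is continuous in $r\in(0,r_0]$. It is nondecreasing in $\beta$, being the derivative of the convex function $\min_a\{EA(a+\beta X_{r,0})-pa\}$.

As $\epsilon\to0$, the density of $X_{r_0,0}$ converges to that of $\mathcal N(0,r_0^2)$ in $L^1$ with weight $1+|y|$. Hence $c(r_0,\beta_*)$ has a positive limit, while $q_*\to0$. Fix $\epsilon$ so that $c(r_0,\beta_*)>q_*$.

On the other hand, for small $r$ and every $\beta$,
$$c(r,\beta)\le E|X_{r,0}|\le r+2\eta\epsilon\int|y|T(y)\,dy<q_*.$$
So each $\beta\ge\beta_*$ satisfies $c(r,\beta)=q_*$ for some $r\in(0,r_0]$. By (9), the resulting model has $b_k=\epsilon z_k/k$ for all $k\ge1$. This sequence does not depend on $\beta$.

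*Part 2.* Fix $\epsilon$, take $r=r_0$, and choose an integer $K\geq1$ with $K/(K+1)>\varrho$. Let $\theta_K=t$, with all other coordinates zero, and write $X_t=X_{r_0,\theta}$.

At $t=0$, the level-$K$ equations with right sides $(p,q_*)$ have a solution by (9). Their Jacobian is positive definite. The density of $X_t$ is continuous in $t$, in $L^1$ with weight $1+y^2$, so a solution $(\alpha_t,\beta_t)$ exists for all small $t$. By (9), $\beta_t\ne\beta_0$ when $t\ne0$.

Consider the model with covariate $X_t+S_K$ and coefficients $(\alpha_t,\beta_t)$. It has prevalence $p$, covariance $q_*$, and reliability ratio above $K/(K+1)$. Its covariate inherits a positive smooth density, and it has $d$ finite moments whenever $U$ does. Its level-$k$ equations are the level-$(K+k)$ equations for $X_t$. By (9), its slopes for $k\ge1$ are $\epsilon z_{K+k}/(K+k)$, whatever the value of $t$. This proves Part 2 when $E|U|^d<\infty$.

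For heavier-tailed $U$, the covariate $X_t+S_K$ has too few moments, so we obtain high reliability by adding a normal component instead. Multiply $\hat\mu_0$ and $n_r$ by $e^{-K\epsilon^2s^2/2}$. In Lemma 4 this adds $Kts/2$ to $\Theta(t,s)$, up to terms obeying the same $C\delta$ bounds. The leading part of $\mathcal R_k^0$ thus becomes $(1+K/k)z^2H'(a)/2$. To absorb this factor, index the levels by $k'=k+K$ and use $k'$ in place of $k$ throughout. This amounts to replacing $\varphi(\epsilon s)^{k'}$ by
$$\varphi(\epsilon s)^{k'-K}e^{-K\epsilon^2s^2/2},\qquad k'\ge K,$$
while leaving (8) unchanged. We check Lemmas 3–6 for sequences indexed by $k'\ge K$.

- Lemma 3 is unchanged.
- On $|s|\le4R$, the replacement multiplies $e^{-k'\psi(\epsilon s)}$ by $E(s)=\exp\{K\psi(\epsilon s)-K\epsilon^2s^2/2\}=1+O(\epsilon^3s^3)$. This changes $\Theta(t,s)$ by a holomorphic term which vanishes at $s=0$ and is at most $C\epsilon te^t$. The real bound on $\Theta_{k'}$ still holds, because each of the $k'$ factors is a characteristic function equal to $1-\epsilon^2s^2/2+O(\epsilon^3s^3)$. So Lemma 4 holds.
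- Lemma 5 holds after dividing $\hat\nu_x$ by $E$ on $[s_1,s_3]$, extending $x$ by zero for $k'<K$.
- Apart from Lemmas 4 and 5, Lemma 6 uses only that the replaced factor has modulus at most one.

The constants $C$ now also depend on $K$. Hence (9) holds for $k'\ge K$, where level $k'$ means level $k'-K$ for the covariate $X_t+\mathcal N(0,K)$. The preceding argument with $\theta_K=t$ applies to this covariate, which has $d$ finite moments and variance above $K$. ∎

**Proof of Theorem 3.** Let $k\to\infty$ along the levels at which the slopes agree, and write $b=b_k$. By Lemma 1(ii), the two models have the same $q\neq0$, both intercepts tend to $\ell$, and $kb$ has a nonzero limit. Put
$$h_k(y)=EH(y+bS_k),\qquad \tilde h_k(y)=E\big[S_k\{H(y+bS_k)-H(y)\}\big].$$
Each derivative of these functions is bounded uniformly in $k$ and $y$, and $h_k^{(i)}\to H^{(i)}$ uniformly. Equations (1) read
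$$Eh_k(a+bX)=p,\qquad E\{Xh_k(a+bX)+\tilde h_k(a+bX)\}=q.$$

Suppose that the moments of the two covariates first differ at order $n\ge2$, by an amount $\Delta$. Taylor expansion of the first equation shows that the intercepts differ by $O(|b|^n)$, since its derivative in $a$ is bounded below near $\ell$. Subtracting the second equations then gives
$$\frac{\Delta\,b^{n-1}}{(n-1)!}\,h_k^{(n-1)}(a_k)=O(|b|^n).$$
This forces $H^{(n-1)}(\ell)=0$, a contradiction. So all moments agree. If they determine the distribution, then equations (1) at $k=0$ coincide, and so do the slopes.

Finally, write $u=p/(1-p)$. Then $H^{(n)}(\ell)=uP_n(u)/(1+u)^{n+1}$, where $P_1=1$ and
$$P_{n+1}=(1-nu)P_n+u(1+u)P_n'.$$
Each $P_n$ has integer coefficients, constant term $1$ and leading coefficient $\pm1$. It has finitely many roots, and its only possible positive rational root is $u=1$. ∎
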